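\documentclass[10pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\tuple}[1]{\langle #1\rangle}
\newcommand{\subclass}{\mathsf{sc}}
\newcommand{\core}{\mathrm{core}}
\newcommand{\Mon}{\mathrm{Mon}}
\newcommand{\one}{\mathbf{1}}

\title{Maintaining Annotated Semantic Web Data with Semiring Operations:\\
The Exact Update Exponent of Every Basic Graph Pattern}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Annotated RDF allows one reasoner to serve many kinds of meta-information, since new annotations are built with just two operations, $\oplus$ and $\otimes$. We determine how many of these operations are needed to keep the answers to a query materialised while annotations change. Every fixed basic graph pattern $Q$, with projection, has an integer \emph{update width} $w(Q)$. On graphs with $n$ terms, $O(n^{w(Q)}\log n)$ operations per update suffice. If $w(Q)\geq1$, a reasoner that is correct for all annotation domains needs $\Omega(n^{w(Q)})$, even amortised.

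Our main result concerns reasoners specialised to a single domain. For the provenance domain, and for the temporal domain with annotations of unrestricted size, the optimal exponent is the update width of the core of $Q$, even if the reasoner may inspect annotations for free. The same lower bound holds in every non-trivial domain for reasoners that do not inspect annotations. The bounds use no complexity conjecture. They come from a dynamic version of the approximation method for monotone Boolean circuits. In the same models, recomputing the closure of an RDFS subclass hierarchy after each update is optimal up to polylogarithmic factors.
\end{abstract}

\section{Introduction}

Annotated RDFS, due to Zimmermann, Lopes, Polleres and Straccia~\cite{ZLPS}, attaches to each triple a value such as a period of validity, a degree of truth or a provenance formula. Its attraction is that the reasoner need not know what these values mean. A domain supplies an operation $\otimes$ for joint use of statements and an operation $\oplus$ for alternatives. The closure is computed with them, stored, and queried in the language AnQL.

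Web data change, and stored results have to follow. Here the two operations are a severe restriction. Neither has an inverse, so a contribution that has entered a sum cannot be taken out again. A reasoner may compensate by storing partial results, by postponing work, or by exploiting laws of the domain, such as $\lambda\otimes\lambda=\lambda$ for time and provenance. We ask how far all such techniques together can go.

We answer this for every basic graph pattern $Q$ with projection. Throughout, $Q$ is fixed, $n$ is the number of terms in the data, all answers are kept materialised, and the cost is the number of applications of $\oplus$ and $\otimes$. Lower bounds are stated for positive width. The contributions are as follows:
\begin{enumerate}
\item we show that the optimal exponent for domain-independent reasoners is the update width $w(Q)$, which is attained by a single tree of materialised views (Proposition~\ref{prop:upper} and Theorem~\ref{thm:free});
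\item we prove a lower bound of $n^{w(\core(Q))}/(\log n)^{O(1)}$ for reasoners that need only be correct for provenance, or only for time with annotations of unrestricted size, and for reasoners over any non-trivial domain that never inspect an annotation (Theorem~\ref{thm:main}). This is the main result, and its exponent is optimal whenever $\otimes$ is idempotent or $Q$ is a core;
\item we deduce that, for these reasoners, an update to a subclass hierarchy with six levels costs as much as recomputing the closure, up to polylogarithmic factors (Corollary~\ref{cor:rdfs}).
\end{enumerate}
Section~\ref{sec:prelim} recalls annotated graphs and queries. Section~\ref{sec:updates} defines the cost model and the width. The lower bounds are stated and discussed in Section~\ref{sec:cost}, and their proofs are in Appendix~\ref{sec:proofs}.

\subsubsection*{Related Work}

Semiring annotations were introduced for relational queries by Green \emph{et al.}~\cite{GKT} and adapted to RDFS in~\cite{BK,ZLPS}. The complexity discussion in~\cite{ZLPS} concerns a fixed graph. For classical data, deletions are usually handled by counting derivations or by deleting and rederiving~\cite{GMS}.

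Our upper bound uses a known technique, the view trees of Nikolic and Olteanu~\cite{NO}. The update width is a variant of the dynamic width of Kara \emph{et al.}~\cite{KNOZ}, with cardinalities in place of fractional edge covers. What we add is that no reasoner in our models has a better exponent.

Berkholz \emph{et al.}~\cite{BKS} identify the conjunctive queries without self-joins that have constant update time and delay, under the online matrix-vector conjecture~\cite{HKNS}. Chmielewski \emph{et al.}~\cite{CDOZ} give a conditional dichotomy for insertions over a class of semirings, and Wang and Hu~\cite{WH} prove lower bounds over strictly monotone semirings. These works bound running time in terms of the number of tuples. Our model is narrower and is in the tradition of Fredman's semigroup model~\cite{Fredman}. In return we obtain the exact exponent of every pattern, unconditionally.

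For static evaluation, Komarath \emph{et al.}~\cite{KPR} and Fan \emph{et al.}~\cite{FKZ} characterise circuit size by width parameters. They use parse trees, in the manner of Jerrum and Snir~\cite{JS}. Our Theorem~\ref{thm:free} adds the lifetime of a stored value to that argument. Parse trees do not suffice for time or provenance, where a wrong term can be absorbed after further multiplications.

For those domains we build on the approximation method of Razborov~\cite{Razborov} and Alon and Boppana~\cite{AB}, with a probabilistic closure similar to Rossman's~\cite{Rossman}. Parity constraints~\cite{Tseitin} are a standard way of turning such a problem into a cops-and-robber game~\cite{ABD,ST}, and Garg \emph{et al.}~\cite{GGKS} derive static monotone lower bounds from refutation width. Our uncrossing step follows Amini \emph{et al.}~\cite{AMNT}. The ingredient that we believe to be new is a bound on how often the approximation of a stored value can change during an entire sequence of updates.

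\section{Preliminaries -- Annotated Graphs and Queries}\label{sec:prelim}

\subsection{Annotation domains}

An \emph{annotation domain}~\cite{ZLPS} is a commutative semiring $D=\tuple{L,\oplus,\otimes,\bot,\top}$ in which $\lambda\oplus\lambda=\lambda$ and $\top\oplus\lambda=\top$. It is \emph{non-trivial} if $\bot\neq\top$, and then $\{\bot,\top\}$ is a copy of the Boolean domain. We use three examples.
\begin{enumerate}
\item The \emph{provenance domain} consists of monotone propositional formulae over sources $x_1,x_2,\ldots$, up to equivalence, with $\vee$ and $\wedge$.
\item The \emph{temporal domain} consists of finite unions of closed intervals, with union and intersection.
\item The \emph{free domain} consists of finite sets of monomials in $x_1,x_2,\ldots$, with union and pairwise product. Two sets are identified if they have the same minimal elements under divisibility.
\end{enumerate}
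In the first two, $\otimes$ is idempotent. An \emph{annotated graph} $G$ assigns a value $G(\tau)$ to each triple $\tau$ over a finite universe of terms. Absent triples have value $\bot$.

\subsection{Query answering}

A \emph{pattern} $Q=(E,F)$ consists of a finite non-empty set $E$ of triple patterns, called \emph{atoms}, and a set $F\subseteq V$ of \emph{answer variables}, where $V$ is the set of variables occurring in $E$. Variables and constants may occur in all three positions. In expressions such as $B\setminus e$, an atom $e$ stands for its set of variables. For an assignment $a$ of terms to $F$, the \emph{answer} is
\[
Q_G(a)=\bigoplus_{h}\ \bigotimes_{e\in E}G(h(e)),
\]
where $h$ ranges over the extensions of $a$ to $V$. This corresponds to the AnQL query that joins the atoms by $\mathsf{AND}$ on a shared annotation variable, groups by $F$ and aggregates with $\oplus$. Patterns are matched against the stored triples. RDFS inference is considered in Section~\ref{sec:rdfs}.

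An \emph{endomorphism} of $Q$ is a substitution that fixes $F$ and the constants and maps $E$ into $E$. The pattern is a \emph{core} if every endomorphism permutes $V$. For instance, a pattern whose atoms have distinct constant predicates is a core. Every pattern has an endomorphic image $\core(Q)$ that is a core, unique up to renaming~\cite{CM}.

\begin{remark}\label{rem:core}
If $\otimes$ is idempotent, then $Q$ and $\core(Q)$ have the same answers. Indeed, each match of one yields a match of the other that uses a subset of its triples, and so has a product at least as large.
\end{remark}

\section{Annotated Graphs with Updates}\label{sec:updates}

\subsection{Reasoners}

The universe is fixed in advance and the graph is initially empty. An \emph{update} names a triple and supplies an annotation that replaces the previous one. Supplying $\bot$ deletes the triple.

\begin{definition}[Reasoner]
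A \emph{reasoner} for $Q$ keeps a store of values, containing $\bot$, $\top$ and all annotations supplied so far. One \emph{operation} adds to the store the $\oplus$ or the $\otimes$ of two stored values. After each update, and before seeing the next, the reasoner performs some operations and designates, for every $a$, a stored value equal to $Q_G(a)$. Its cost is the number of operations. Memory, bookkeeping and arbitrary inspection of the stored values are free.

A reasoner is \emph{oblivious} if its choices depend only on which triples were updated, and not on the values supplied.
\end{definition}

\subsection{Update width}

The \emph{boundary} $\partial C$ of a set $C\subseteq E$ is the set of variables that occur in $C$ and that either belong to $F$ or occur in $E\setminus C$. In particular, $\partial E=F$.

\begin{definition}[Update width]
A \emph{plan} for a non-empty set $C\subseteq E$ is a rooted binary tree whose leaves are the atoms of $C$. We identify a node with the set of atoms below it. An inner node with children $C_1,C_2$ has \emph{bag} $\beta=\partial C_1\cup\partial C_2$ and \emph{cost}
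\[
\max_{e\in C_1\cup C_2}|\beta\setminus e| .
\]
The \emph{update width} $w(C)$ is the minimum, over all plans, of the largest cost of an inner node. It is $0$ if $|C|=1$. We put $w(Q)=w(E)$.
\end{definition}

\begin{example}\label{ex:path}
Let $P_\ell$ have the atoms $(v_{i-1},\subclass,v_i)$ for $1\leq i\leq\ell$ and the answer variables $v_0,v_\ell$. This pattern is a core. Splitting in the middle shows $w(P_4)\leq2$, and joining from left to right shows $w(P_5)\leq3$.

In fact $w(P_5)=3$. The root bag of any plan contains $v_0$, $v_5$ and at least one other variable. If it has three variables, it is disjoint from the second or the fourth atom. If it has four, some atom meets it in at most one variable. If it has more, any atom gives cost at least $3$.
\end{example}

\subsection{Maintenance algorithm}

\begin{proposition}\label{prop:upper}
Every pattern $Q$ has an oblivious reasoner, correct for every annotation domain, that performs $O(n^{w(Q)}\log n)$ operations per update on a universe of $n$ terms.
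\end{proposition}

\begin{proof}
Take an optimal plan. For each node $C$ and each assignment $a$ to $\partial C$, store the value $R_C(a)$ obtained by summing $\bigotimes_{e\in C}G(h(e))$ over the extensions $h$ of $a$ to the variables of $C$. The root holds the answers. At an inner node, distributivity gives
\[
R_C(a)=\bigoplus_{b}R_{C_1}(b|_{\partial C_1})\otimes R_{C_2}(b|_{\partial C_2}),
\]
where $b$ ranges over the extensions of $a$ to the bag $\beta$. Store these products too, and keep every sum as a balanced binary tree of partial sums. Initially all values are $\bot$.

Treat the atoms that match an updated triple one at a time. For such an atom $e$, one summand changes at the leaf $e$. At an ancestor, only products whose index $b$ agrees with the triple on $\beta\cap e$ are affected. There are $n^{|\beta\setminus e|}$ of them, and each lies below $O(\log n)$ partial sums.
\end{proof}

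\section{On the Cost of Updates}\label{sec:cost}

\subsection{A random sequence of updates}

All our lower bounds use the same input. Let $[n]=\{1,\ldots,n\}$. The universe consists of the constants of $Q$ and of new terms $\tuple{v,i}$ for $v\in V$ and $i\in[n]$, called \emph{points}. Its size is $\Theta(n)$. A \emph{slot} of an atom $e$ is a triple obtained from $e$ by replacing each variable $v$ by some point $\tuple{v,i}$. Different atoms have different slots.

\begin{definition}[Random sequence]\label{def:seq}
Fix any integer $d\geq3$ and let $T=n^d$. The \emph{random sequence} for $Q$ first inserts all slots. It then makes $T$ independent updates, each to a uniformly chosen slot of a uniformly chosen atom. The $j$-th update of the whole sequence supplies a new indeterminate $x_j$.
\end{definition}

The sequence has length $\Theta(T)$. As $d$ is arbitrary, the bounds below are unaffected by any polynomial amount of preprocessing. They also hold for randomised reasoners that are always correct, since the random bits can be fixed.

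In the free and provenance domains, the $x_j$ are themselves annotations. For the temporal domain, choose pairwise disjoint intervals, one for each truth assignment to the indeterminates of the sequence. Then $x_j$ denotes the union of the intervals whose assignment makes $x_j$ true. For an oblivious reasoner the values of the $x_j$ do not affect the cost.

\subsection{Domain-independent reasoners}

A reasoner that works for all domains works for the free one.

\begin{theorem}\label{thm:free}
Let $w(Q)\geq1$. Every reasoner for $Q$ over the free domain performs $\Omega(T\,n^{w(Q)})$ operations in expectation on the random sequence for $Q$.
\end{theorem}

Informally, a stored product that accounts for many matches involves many triples, and so is soon out of date. The number of matches it accounts for, multiplied by its expected lifetime, is small. The proof is in Appendix~\ref{app:free}.

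\subsection{Reasoners for specific domains}

Knowing the domain can help.

\begin{example}
The pattern $\{(x,p,y),(z,p,y),(z,p,u)\}$, with constant $p$ and $F=\emptyset$, has width $1$. Its core is a single atom. A domain-independent reasoner therefore needs $\Omega(n)$ operations per update, while $O(\log n)$ suffice for time and provenance.
\end{example}

Our main theorem shows that passing to the core is the only way in which the laws of these two domains can lower the exponent.

\begin{theorem}\label{thm:main}
Let $w=w(\core(Q))\geq1$. Consider a reasoner for $Q$ that is
\begin{enumerate}
\item correct for the provenance domain, or
\item correct for the temporal domain, or
\item oblivious and correct for some non-trivial annotation domain.
\end{enumerate}
On the random sequence for $\core(Q)$, it performs at least $T\,n^{w}/(\log n)^{O(1)}$ operations in expectation. The constants depend only on $Q$ and $d$.
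\end{theorem}

\paragraph{Intuition.}
In all three cases the reasoner builds a growing monotone Boolean circuit. An answer may not depend on annotations that have been replaced, so we are free to set all of these to true. As updates arrive, each stored value then becomes true on more and more of a family of test inputs. We approximate the set of inputs on which it is still false. The approximation involves only polylogarithmically many points and, crucially, changes only polylogarithmically often during the whole sequence. If few values are stored, then for a typical match no value both involves many of its points and is sensitive to the update of one of its triples elsewhere. From such a match we extract a plan of width less than $w$. The details are in Appendix~\ref{app:main}.

\medskip
Together with Proposition~\ref{prop:upper} and Remark~\ref{rem:core}, the two theorems give the following classification.

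\begin{corollary}
Let $Q$ be any pattern. The least $\rho\geq0$ for which $Q$ can be maintained with $n^{\rho}(\log n)^{O(1)}$ operations per update, in the worst case or amortised, is
\begin{enumerate}
\item $w(Q)$ for reasoners that are correct for all annotation domains;
\item $w(\core(Q))$ for the provenance domain and for the temporal domain;
\item $w(\core(Q))$ for oblivious reasoners over any non-trivial domain, provided that $\otimes$ is idempotent or $Q$ is a core.
\end{enumerate}
\end{corollary}

\begin{remark}
Case 3 of Theorem~\ref{thm:main} also holds over every commutative semiring in which no non-empty sum $1+\cdots+1$ is zero, such as the natural numbers. On inputs from $\{0,1\}$, a value is then non-zero exactly when the corresponding Boolean value is true, and this is all that the proof needs.
\end{remark}

\subsection{The RDFS closure}\label{sec:rdfs}

Consider a graph of $\subclass$ triples on $n$ classes. In its annotated closure~\cite{ZLPS}, the triple $(a,\subclass,b)$ carries the sum $A(a,b)$, over all non-empty paths from $a$ to $b$, of the product of the annotations on the path. Since $\top\oplus\lambda=\top$, the Floyd--Warshall algorithm computes $A$ with $O(n^3)$ operations.

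\begin{corollary}\label{cor:rdfs}
Keeping this closure materialised takes $\Omega(n^3)$ amortised operations per update for reasoners that are correct for all domains, and at least $n^3/(\log n)^{O(1)}$ in each case of Theorem~\ref{thm:main}. This holds already for acyclic hierarchies with six levels.
\end{corollary}

\begin{proof}
The slots of $P_5$ form such a hierarchy. The values of $A$ between its first and last levels are the answers to $P_5$, and all other answers are $\bot$. Apply Example~\ref{ex:path} and the two theorems.
\end{proof}

The closure has only $n^2$ entries, and the difficulty comes from retraction. If an annotation $\lambda$ is merely added to that of $(u,\subclass,v)$, it suffices to add $A'(a,u)\otimes\lambda\otimes A'(v,b)$ to each entry, where $A'$ is $A$ with $\top$ on the diagonal.

\subsection{Discussion}

We point out the limits of these results.
\begin{enumerate}
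\item They count applications of $\oplus$ and $\otimes$. An implementation that edits provenance formulae in place, or subtracts intervals, uses more than the interface of an annotation domain and is not covered.
\item Obliviousness cannot be dropped from case 3 of Theorem~\ref{thm:main}. Over the Boolean domain, a reasoner with free inspection needs no operations at all. Inspection also helps in terms of running time: reachability and shortest paths can be maintained in nearly quadratic amortised time~\cite{DI}.
\item The hard provenance annotations are single sources. The hard temporal annotations have exponentially many intervals, and we claim no bound for inspecting reasoners on short temporal annotations.
\item The bounds are expressed in the number of terms, and the hard graphs are dense. Sparse graphs may be cheaper.
\item The proofs of Proposition~\ref{prop:upper} and Theorem~\ref{thm:free} apply unchanged to relational atoms of any arity. The proof of Theorem~\ref{thm:main} uses, in Lemma~\ref{lem:union} only, that a triple pattern has at most three variables.
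\end{enumerate}

\section{Conclusion}

For reasoners that build annotations with $\oplus$ and $\otimes$, one combinatorial parameter gives the exponent of the cost of maintaining a basic graph pattern. It is evaluated on the pattern if the reasoner is domain-independent, and on its core for provenance and for unrestricted temporal annotations. In both cases a fixed tree of views is optimal up to polylogarithmic factors. We leave open whether Theorem~\ref{thm:main} extends to atoms with four or more variables, and what the exponents are in terms of the number of triples.

\appendix
\section{Proofs of the Theorems}\label{sec:proofs}

We fix some terminology for the random sequence. \emph{Time} $t$ is the moment when the reasoner has processed the initial insertions and $t$ random updates. An indeterminate is \emph{live} while it annotates its slot, and \emph{dead} once it has been replaced.

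The store is a circuit. Its \emph{input nodes} are $\bot$, $\top$ and the supplied indeterminates, and each operation adds a node with two children. Existing nodes never change.

A \emph{selection} is a map $\pi:V\to[n]$, which we identify with the assignment $v\mapsto\tuple{v,\pi(v)}$. It determines one slot $\pi(e)$ of each atom $e$. A \emph{match} is an assignment that sends every atom to a slot of some atom.

\begin{lemma}\label{lem:match}
Let $h$ be a match that agrees with a selection $\pi$ on $F$. If $Q$ is a core, or if $h$ uses a slot of every atom, then $h$ uses exactly the slots of some selection $\pi'$ that agrees with $\pi$ on $F$.
\end{lemma}

\begin{proof}
Composing $h$ with $\tuple{v,i}\mapsto v$ gives an endomorphism $\sigma$ of $Q$. In the first case, $\sigma$ permutes $V$ by definition. In the second, it maps $E$ onto $E$, so its image contains $V$, and again it permutes $V$. Take $\pi'=h\circ\sigma^{-1}$.
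\end{proof}

\subsection{Proof of Theorem~\ref{thm:free}}\label{app:free}

Let $w=w(Q)$. For a node $g$, let $\Mon(g)$ be the set of monomials in its formal expansion, with nothing absorbed. For $C\subseteq E$, a \emph{$C$-monomial} has one factor for each atom of $C$, namely an indeterminate supplied for a slot of that atom.

Fix a time $t$ and a selection $\pi$. Let $o$ be the node designated as the answer for $\pi|_F$, and let $m_\pi$ be the product of the live indeterminates on the slots of $\pi$. The monomials of matches all have degree $|E|$. By correctness, therefore, the monomials of degree $|E|$ in $\Mon(o)$ are exactly those of the matches extending $\pi|_F$. In particular $m_\pi\in\Mon(o)$, and Lemma~\ref{lem:match} gives:
\begin{equation}\label{eq:mon}
\text{every $E$-monomial in $\Mon(o)$ equals $m_{\pi'}$ for a selection $\pi'$ with $\pi'|_F=\pi|_F$.}
\end{equation}

Unfold the circuit below $o$ into a parse tree of $m_\pi$, taking one child at each sum and both at each product. Each factor of $m_\pi$ labels exactly one leaf, and the other leaves are $\top$. The products with indeterminates on both sides form a plan for $E$. Hence there is a product node $g=g_1\otimes g_2$ whose two subtrees account for disjoint non-empty sets $C_1,C_2$ of atoms, and an atom $e\in C=C_1\cup C_2$, such that $\beta=\partial C_1\cup\partial C_2$ satisfies $|\beta\setminus e|\geq w$. We say that the label $(g,C_1,C_2,e)$ \emph{serves} $(\pi,t)$. This has two consequences.

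First, the parse subtree at $g_i$ can be replaced by that of any $C_i$-monomial $m\in\Mon(g_i)$. By~\eqref{eq:mon}, the result is some $m_{\pi'}$. The selection $\pi'$ agrees with $\pi$ on $F$ and on the atoms outside $C_i$, hence on $\partial C_i$. So $\pi|_{\partial C_i}$ can be read off from any such $m$. It follows that all selections served by a label, at any time, agree on $\beta$.

Second, the subtree at $g$ can be replaced by that of any $C$-monomial in $\Mon(g)$. By~\eqref{eq:mon}, all factors of all these monomials are live at time $t$.

Let $p$ be the fraction of the slots of $e$ that contribute a factor to some $C$-monomial in $\Mon(g)$. It is determined when $g$ is created, and a label with $p=0$ serves nothing. If $\pi$ is served, then $\pi(e)$ is one of these slots and $\pi$ is prescribed on $\beta\setminus e$. So at any time the label serves at most a fraction $p\,n^{-w}$ of all selections.

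Each later random update hits one of these slots with probability $p/|E|$, after which the label serves nothing. Given the history up to the creation of $g$, the label is thus usable at no more than $|E|/p$ times in expectation. The fractions it serves add up, over all times, to at most $|E|\,n^{-w}$ in expectation.

Every pair $(\pi,t)$ with $0\leq t<T$ is served, and a node has at most $3^{|E|}|E|$ labels. Summing over the nodes in order of creation shows that the expected number of products is at least $T\,n^w/(3^{|E|}|E|^2)$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Read $\oplus$ as $\vee$ and $\otimes$ as $\wedge$. In all three cases, each designated node computes its answer as a Boolean function of all the indeterminates, live or dead. For provenance this is the definition of equality. For time, it follows by evaluating at an instant of the interval chosen for each truth assignment. For an oblivious reasoner, it follows by supplying arbitrary values from $\{\bot,\top\}$. We use nothing else about the domain.

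By Remark~\ref{rem:core}, we may now assume that $Q$ is a core. By Lemma~\ref{lem:match}, the answer for $\pi|_F$ is then true exactly when, for some selection $\pi'$ agreeing with $\pi$ on $F$, the live indeterminates on all slots of $\pi'$ are true. Put $k=|V|$ and $s=w-1\geq0$.

\subsubsection*{Combining plans}

Call a non-empty set $C\subseteq E$ \emph{cheap} if $w(C)\leq s$, and \emph{coverable} if it is contained in a cheap set. To compute boundaries, it is convenient to imagine one more atom, with variables $F$, that lies outside every set considered. Then $v\in\partial C$ just means that $v$ occurs both inside and outside $C$. We write $\one_U$ for the indicator function of $U\subseteq V$.

The boundary of a union is contained in the union of the boundaries. Joining plans in any order therefore proves the following:
\begin{itemize}
\item[(J)] If $X_1,\ldots,X_r$ are disjoint cheap sets with boundaries contained in $B$, and $|B\setminus e|\leq s$ for all their atoms $e$, then their union is cheap.
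\end{itemize}

\begin{lemma}\label{lem:restrict}
Let $\emptyset\neq C\subseteq Z$ with $Z$ cheap. If $|\partial C|\leq|\partial X|$ whenever $C\subseteq X\subseteq Z$, then $C$ is cheap.
\end{lemma}

\begin{proof}
Restrict an optimal plan for $Z$ to the leaves in $C$. An inner node of the result comes from a node $X$ with bag $\beta$ and children $X_1,X_2$. Its new bag is $\beta'=\partial(X_1\cap C)\cup\partial(X_2\cap C)$. We claim that
\[
\one_{\beta'}+\one_{\partial(C\cup X)}\leq\one_{\beta}+\one_{\partial C}.
\]
Both sets on the left are contained in $\beta\cup\partial C$. A variable in both of them occurs in $C\cap X$ and outside $C\cup X$, so it belongs to $\partial C$ and to $\partial X\subseteq\beta$. This proves the claim.

Let $e\in C\cap X$. We have $|\partial C|\leq|\partial(C\cup X)|$ and $e\cap\partial(C\cup X)\subseteq e\cap\partial C$. Hence $|\partial C\setminus e|\leq|\partial(C\cup X)\setminus e|$. Summing the claim over the variables outside $e$ now gives $|\beta'\setminus e|\leq|\beta\setminus e|\leq s$.
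\end{proof}

For $B\subseteq V$, call two atoms adjacent if they share a variable outside $B$. The connected components of $E$ under this relation are the \emph{$B$-components}. The boundary of a $B$-component is contained in $B\cup F$.

\begin{lemma}\label{lem:union}
Let $C$ be a union of coverable $B$-components $C_1,\ldots,C_r$ whose boundaries are contained in $B$. If $|B\setminus e|\leq s$ for all $e\in C$, then $C$ is coverable.
\end{lemma}

\begin{proof}
If all $C_i$ are cheap, apply (J). This is the case when $|B|\geq s+2$. Indeed, each atom of $C$ then has at least two variables in $B$, and so at most one outside $B$. Thus $C_i$ is either a single atom, or a set of atoms that all contain some variable $u$ and have their other variables in $B$. In the latter case any plan for $C_i$ has its bags within $B\cup\{u\}$, and so has cost at most $s$.

Suppose now that $|B|\leq s+1$ and that some $C_i$ is not cheap. Consider families $\mathcal X$ of disjoint coverable sets whose union contains $C$, and write $\partial\mathcal X=\bigcup_{X\in\mathcal X}\partial X$. We show that if a member $X_1$ is not cheap, there is another such family with a strictly smaller $|\partial\mathcal X|$.

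Take a cheap $Z'\supseteq X_1$, and choose $Z$ with $X_1\subseteq Z\subseteq Z'$ so that $|\partial Z|$ is least. By Lemma~\ref{lem:restrict}, $Z$ is cheap. Moreover $|\partial Z|<|\partial X_1|$, since otherwise $X_1$ would be cheap too. Let $\mathcal X'$ consist of $Z$ and the non-empty sets $X\setminus Z$ for $X\in\mathcal X$. Its members are disjoint and coverable, and their union contains $C$. We have
\[
\one_{\partial\mathcal X'}+\one_{\partial X_1}\leq\one_{\partial\mathcal X}+\one_{\partial Z}.
\]
Indeed, both sets on the left lie in $\partial\mathcal X\cup\partial Z$. A variable in both occurs outside $Z$ and in $X_1\subseteq Z$, so it belongs to both sets on the right. Summing gives $|\partial\mathcal X'|<|\partial\mathcal X|$.

Start with $\{C_1,\ldots,C_r\}$ and repeat this step. After at least one step we reach a family of cheap sets with $|\partial\mathcal X|\leq|B|-1\leq s$. Its union is cheap by (J).
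\end{proof}

Since $E$ is not cheap, (J) shows that there is an $F$-component $C_0$ such that
\begin{equation}\label{eq:hard}
\text{$C_0$ is not cheap, or $|F\setminus e|>s$ for some $e\in C_0$.}
\end{equation}
We fix $C_0$ and an atom $e_0\in C_0$.

\subsubsection*{Test inputs}

A \emph{colour} for a variable $v$ is a vector over $\mathbb F_2$ indexed by the atoms that contain $v$. If $v\notin F$, we require its entries to sum to $0$. Each variable has at most $q=2^{|E|}$ colours. A \emph{state} $\alpha$ assigns a colour $\alpha_v$ to each variable. It \emph{satisfies} an atom $e$ if, in $\mathbb F_2$,
\[
\sum_{v\in e}\alpha_v(e)=\begin{cases}1&\text{if }e=e_0,\\0&\text{otherwise.}\end{cases}
\]
A state is \emph{critical for $e$} if it satisfies all atoms except $e$, and does not satisfy $e$. The zero state is critical for $e_0$.

\begin{lemma}\label{lem:move}
Let $\alpha$ be critical for an atom of a $B$-component $C$. For each $e\in C$, some state that agrees with $\alpha$ on $B$ is critical for $e$. If a variable of $F\setminus B$ occurs in $C$, then some state that agrees with $\alpha$ on $B$ satisfies all atoms.
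\end{lemma}

\begin{proof}
Suppose that distinct atoms $e,e'$ share a variable $v\notin B$. Flipping the entries $e$ and $e'$ of the colour of $v$ turns a state critical for $e$ into one critical for $e'$. This gives the first claim. For the second, move to an atom $e$ containing some $v\in F\setminus B$, and flip the single entry $e$ of the colour of $v$.
\end{proof}

A \emph{colouring} $c$ gives each point $\tuple{v,i}$ a colour for $v$. Let $\mu$ be the uniform measure on colourings. A colouring satisfies a slot of $e$ if the colours of its points satisfy the equation of $e$. The \emph{test input} $\eta_{c,t}$ makes an indeterminate true if it is dead at time $t$, or if it is live and $c$ satisfies its slot. All other indeterminates are false.

\subsubsection*{Approximating the stored values}

Let $S$ be twice the expected final number of nodes, rounded up. There are $O(T)$ input nodes and $w\geq1$, so it suffices to prove $S\geq Tn^w/(\log n)^{O(1)}$. We may assume $S\leq Tn^w$.

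A \emph{cube} $p$ specifies, for each variable $v$ in some subset of $V$, one point $\tuple{v,i}$ and a colour for it. Let $[p]$ be the set of colourings that agree with $p$. Then $\mu([p])\geq q^{-k}$, and there are at most $K=(qn+1)^k$ cubes. Put
\[
\varepsilon=q^{-k}/(2SK),\qquad\text{so that }\ln(1/\varepsilon)=O(\log n).
\]

Call a set $Y$ of colourings \emph{thick} if, for every cube $p$, the set $Y\cap[p]$ is empty or has measure greater than $\varepsilon$. Unions of thick sets are thick. So every $Y$ has a largest thick subset $Y^\circ$, and $Y\mapsto Y^\circ$ preserves inclusion. Also $\mu(Y\setminus Y^\circ)\leq K\varepsilon$. To see this, repeatedly remove a non-empty intersection with a cube that has measure at most $\varepsilon$. Each cube is used at most once, and what remains is thick.

For a node $g$ that exists at time $t$, define the thick set
\[
Y_{g,t}=\begin{cases}
\{c\mid g(\eta_{c,t})=0\}^\circ&\text{if $g$ is an input node,}\\
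(Y_{g_1,t}\cap Y_{g_2,t})^\circ&\text{if }g=g_1\vee g_2,\\
Y_{g_1,t}\cup Y_{g_2,t}&\text{if }g=g_1\wedge g_2.
\end{cases}
\]
Induction on $g$ gives three properties.
\begin{itemize}
\item[(Y1)] If $c\in Y_{g,t}$, then $g(\eta_{c,t})=0$.
\item[(Y2)] The converse holds for every $c$ that is not removed by $\circ$ at any node at time $t$. If there are at most $S$ nodes, the exceptions have measure at most $SK\varepsilon<q^{-k}$.
\item[(Y3)] $Y_{g,t+1}\subseteq Y_{g,t}$, because the indeterminates below $g$ can only pass from live to dead.
\end{itemize}

A cube $p$ is \emph{forbidden} at $(g,t)$ if $Y_{g,t}\cap[p]=\emptyset$. It is \emph{minimal} if it is forbidden and no proper restriction of it is. By (Y3), a forbidden cube stays forbidden. The following bound covers all times together.

\begin{lemma}\label{lem:sunflower}
There is $M=O((\log n)^k)$ such that, in every run and for every node $g$, at most $M$ cubes are minimal at $(g,t)$ for some $t$.
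\end{lemma}

\begin{proof}
Put $r=\lceil q^k\ln(1/\varepsilon)\rceil\geq2$ and $M=(q+1)^k\,k!\,r^k$. The \emph{type} of a cube records its variables and their colours, but not its points. There are at most $(q+1)^k$ types. If the claim fails, more than $k!\,r^k$ of the cubes have the same type.

The sunflower lemma~\cite{ER} states that among more than $j!\,(r-1)^j$ distinct sets of size $j$, there are $r$ whose pairwise intersections all coincide. Applying it to the sets of points, we obtain distinct cubes $p_1,\ldots,p_r$ of the same type that have a common proper restriction $p$ and are otherwise disjoint.

For each $p_i$ choose a time at which it is minimal, and let $t$ be the latest of these times. All the $p_i$ are forbidden at $(g,t)$. Conditioned on $[p]$, the events $[p_i]$ are independent, and each has probability at least $q^{-k}$. Hence
\[
\mu(Y_{g,t}\cap[p])\leq(1-q^{-k})^r\leq\varepsilon.
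\]
Since $Y_{g,t}$ is thick, $p$ is forbidden at $(g,t)$. But one of the $p_i$ is minimal at $(g,t)$, a contradiction.
\end{proof}

\subsubsection*{Choosing a time and a selection}

Given the run up to time $t$, the set $Y_{g,t+1}$ of an existing node $g$ depends only on the slot that is updated next. Say that a slot \emph{disturbs} $g$ at time $t$ if updating it next would enlarge the set of cubes forbidden at $g$. Let $\delta_{g,t}(e)$ be the fraction of the slots of $e$ that do so.

Every disturbance that actually occurs creates a minimal cube that was not forbidden before. By Lemma~\ref{lem:sunflower}, each node is therefore disturbed at most $M$ times. Given the past, the next update disturbs $g$ with probability $|E|^{-1}\sum_e\delta_{g,t}(e)$. Letting $g$ range over those of the first $S$ nodes that exist at time $t$, we get
\[
\mathbb E\sum_{t=0}^{T-1}\sum_g\sum_{e\in E}\delta_{g,t}(e)\leq|E|\,SM.
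\]
By Markov's inequality, the sum is at most $3|E|SM$ with probability at least $2/3$, and the run has at most $S$ nodes with probability at least $1/2$. So there is a run with at most $S$ nodes, and a time $t$ in it, for which
\begin{equation}\label{eq:time}
\sum_g\sum_{e\in E}\delta_{g,t}(e)\leq3|E|\,SM/T.
\end{equation}
We fix this run and this time, and omit $t$ from the notation.

Let $P_g$ be the set of points that occur in the cubes minimal at $g$. Let $P_g^+$ consist of $P_g$, the sets $P_{g'}$ for the children $g'$ of $g$, and the points of $a$ if $g$ is the designated answer for some $a\in[n]^F$. There is at most one such $a$, since the answers for different $a\in[n]^F$ are different functions. Thus $P_g^+$ has at most $3M+1\leq4M$ points for each variable. For a selection $\pi$, put
\[
B_g=\{v\mid\tuple{v,\pi(v)}\in P_g\},\qquad B_g^+=\{v\mid\tuple{v,\pi(v)}\in P_g^+\}.
\]

Choose $\pi$ uniformly. The event that $\pi(e)$ disturbs $g$ depends only on the values of $\pi$ on $e$, and has probability $\delta_g(e)$. The event $|B_g^+\setminus e|\geq w$ depends only on the other values, and has probability at most $2^k(4M/n)^w$. So the two are independent. By~\eqref{eq:time}, the probability that both occur for some $g$ and $e$ is at most
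\begin{equation}\label{eq:prob}
\frac{3|E|\,SM}{T}\cdot2^k\Bigl(\frac{4M}{n}\Bigr)^{w}.
\end{equation}
If this quantity is at least $1$, then $S=\Omega(Tn^w/M^{w+1})$ and the theorem follows. Otherwise there is a selection $\pi$ such that, for all $g$ and $e$,
\begin{equation}\label{eq:good}
\text{if $\pi(e)$ disturbs $g$, then $|B_g^+\setminus e|\leq s$.}
\end{equation}
We fix such a $\pi$ and derive a contradiction with~\eqref{eq:hard}.

\subsubsection*{Extracting a plan}

A node \emph{accepts} if it is true when exactly the live indeterminates on the slots of $\pi$ are true. A state $\alpha$ defines a cube $(\pi,\alpha)$, which gives each point $\tuple{v,\pi(v)}$ the colour $\alpha_v$. We say that $\alpha$ is \emph{allowed} at $g$ if this cube is not forbidden at $g$.

\begin{lemma}\label{lem:allowed}
Let $g$ accept and let $\alpha$ be allowed at $g$.
\begin{enumerate}
\item Every state that agrees with $\alpha$ on $B_g$ is allowed at $g$.
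\item If $g$ is not an input node, then $\alpha$ is allowed at an accepting child of $g$.
\item The state $\alpha$ does not satisfy all atoms.
\item If $\alpha$ is critical for $e$, then $|B_g^+\setminus e|\leq s$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) If $(\pi,\alpha')$ is forbidden, it has a minimal restriction, whose variables lie in $B_g$. If $\alpha'$ agreed with $\alpha$ on $B_g$, this would also be a restriction of $(\pi,\alpha)$.

(2) At a conjunction, both children accept and $Y_g=Y_{g_1}\cup Y_{g_2}$. At a disjunction, some child $g'$ accepts and $Y_g\subseteq Y_{g'}$.

(3) Otherwise, for every colouring in $[(\pi,\alpha)]$, the test input makes the live indeterminates on the slots of $\pi$ true. Then $g$ is true by monotonicity, and the cube is forbidden by (Y1).

(4) Suppose that $\pi(e)$ is updated next. Its present indeterminate dies, and so becomes true in every test input. For a colouring in $[(\pi,\alpha)]$, the other slots of $\pi$ are satisfied. As in (3), the cube becomes forbidden at $g$. Thus $\pi(e)$ disturbs $g$, and~\eqref{eq:good} applies.
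\end{proof}

\begin{lemma}\label{lem:extract}
Let $g$ accept, let $B\subseteq B_g^+$, and let $\alpha$ be critical for an atom of a $B$-component $C$. Suppose that all states agreeing with $\alpha$ on $B$ are allowed at $g$. Then $|B_g^+\setminus e|\leq s$ for all $e\in C$, and $C$ is coverable.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:move}, for each $e\in C$ there is a state $\alpha^e$ that is critical for $e$ and allowed at $g$. Lemma~\ref{lem:allowed}(4) gives the first assertion. By Lemmas~\ref{lem:move} and~\ref{lem:allowed}(3), every answer variable that occurs in $C$ belongs to $B$.

We prove coverability by induction on $g$. Suppose first that $g$ is an input node. It accepts and it has an allowed state, so it is the live indeterminate of a slot $\pi(e^*)$. By (Y1), no allowed state satisfies $e^*$. Considering the states $\alpha^e$, we get $C=\{e^*\}$, which is cheap.

Otherwise, split $C$ into $B_g^+$-components $C_1,\ldots,C_r$. Their boundaries lie in $B_g^+$, because the answer variables of $C$ do. Fix $i$ and an atom $e\in C_i$. By Lemma~\ref{lem:allowed}(2), $\alpha^e$ is allowed at an accepting child $g'$. By Lemma~\ref{lem:allowed}(1), the induction hypothesis applies to $g'$, $B_{g'}$ and $\alpha^e$. So the $B_{g'}$-component of $e$ is coverable. It contains $C_i$, because $B_{g'}\subseteq B_g^+$. Hence every $C_i$ is coverable, and Lemma~\ref{lem:union}, applied with $B_g^+$, shows that $C$ is coverable.
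\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $o$ be the designated answer for $\pi|_F$. It accepts. We claim that every state $\alpha$ that is zero on $F$ is allowed at $o$.

Take a colouring in $[(\pi,\alpha)]$ and any selection $\pi'$ that agrees with $\pi$ on $F$. Add up the equations of the slots $\pi'(e)$ for $e\in C_0$. On the left, answer variables contribute $0$ because their colours are zero. Any other variable of $C_0$ has all its atoms in $C_0$, so it contributes $0$ as well. The right-hand sides add up to $1$. Hence some slot of $\pi'$ is not satisfied.

The function computed by $o$ does not depend on dead indeterminates. So $o$ is false on the test input of every colouring in $[(\pi,\alpha)]$. This set has measure at least $q^{-k}$, and by (Y2) it meets $Y_o$. This proves the claim.

Now apply Lemma~\ref{lem:extract} to $o$, the set $B=F\subseteq B_o^+$ and the zero state. It shows that $|F\setminus e|\leq s$ for all $e\in C_0$, and that $C_0$ is coverable. The boundary of $C_0$ consists of answer variables, so it is contained in the boundary of every superset of $C_0$. By Lemma~\ref{lem:restrict}, $C_0$ is cheap. This contradicts~\eqref{eq:hard}. Therefore the quantity~\eqref{eq:prob} is at least $1$, and
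\[
S=\Omega\bigl(T\,n^w/(\log n)^{k(w+1)}\bigr).\qedhere
\]
\end{proof}

\end{document}
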